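# How Often Must a Product Be Reopened? Network Revenue Management under the Nonparametric Tree Choice Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study network revenue management when each of $n$ products may be put on sale at most $R$ times. Arrivals are stationary, and we work in the fluid regime of long horizons and large capacities. We determine the worst-case ratio between the choice-based linear program and the best such policy under the nonparametric tree choice model. First, the ratio is $\Theta(1+\log n/\log(R\log n))$. For each fixed integer $k\ge2$, it tends to exactly $k$ when $n^{1/k}\ll R\ll n^{1/(k-1)}$. The upper bounds hold for every substitutable choice model. The lower bounds use one resource per product and exponentially spread prices. Second, under the tree model, policies that open products at the start and afterwards only close them lose a factor $O(\log n/\log\log n)$. Polylogarithmically many openings therefore do not improve the order of the worst-case loss. Third, when the tree is a line, closing policies can still lose this factor, while one freely placed selling window per product loses only a constant.

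## 1 Introduction

### Overview and Motivation

In the nonparametric tree model of Paul, Davis and Feldman [15], products are the nodes of a rooted tree, and each preference list is a path that moves toward or away from the root. They reduce the choice-based linear program (CBLP) for this model to polynomial size. They implement its solution by sampling assortments.

A retailer who samples afresh in every period switches products on and off throughout the horizon. This can be costly, and some firms forbid reopening a product altogether [3]. Under the Markov chain choice model no reopening is needed, because the CBLP has an optimal solution whose assortments are nested [7]. The intree and outtree models that motivated [15] are Markov chain models, but the tree model is more general.

We therefore ask how many times each product must be opened to collect the revenue that the linear program promises. Carathéodory's theorem shows that $n$ openings collect all of it. We find that $o(n)$ openings may collect only half, and we determine the tradeoff down to a single opening.

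### Contributions

Let $\Gamma(n,R)$ be the worst-case ratio, over tree instances with at most $n$ products, between the CBLP value and the best fluid schedule with at most $R$ openings per product. For a fixed instance, the same ratio governs adaptive policies as the horizon and capacities grow.

First, we prove that
$$\Gamma(n,R)=\Theta\Big(1+\frac{\log n}{\log(R\log n)}\Big).$$
For polynomial $R$ the limiting ratio is a staircase. The guaranteed share of revenue tends to $1/2$ when $\sqrt n\ll R\ll n$, to $1/3$ when $n^{1/3}\ll R\ll\sqrt n$, and so on. Here $f\ll g$ means $f/g\to0$. Our algorithm works for every substitutable choice model. In this respect the tree model, although tractable, is as bad as any substitutable model.

Second, we consider closing schedules, in which the assortment only shrinks. Under the tree model we efficiently construct one that loses a factor $O(\log n/\log\log n)$, for any resource network. This order is optimal even among schedules with polylogarithmically many openings.

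Third, we separate the two restrictions when the tree is a line. Closing schedules can lose $\Omega(\log n/\log\log n)$ there, whereas one opening per product loses at most a constant.

These are worst-case statements. Our lower-bound instances have one resource per product and exponentially spread prices and arrival probabilities.

### Related Literature

The CBLP originates in [8] and [12]. The closest work on restricted implementations is by Barbier, Anjos, Cirinei and Savard [3]. They optimize closing times under ranking-based choice by integer programming, observe that the value is at most that of the CBLP, and compare the two numerically. Simchi-Levi, Xu and Zhao [17] limit the total number of changes of action. We count openings of each product, which permits many more changes of assortment. Ma, Simchi-Levi and Zhao [13] study calendars fixed in advance. Feldman, Huang and Zhang [6] obtain constant factors for assortments that shrink through stockouts, under a single constraint on total stock. We know of no earlier worst-case tradeoff between revenue and openings per product.

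We borrow several ideas. Geometric prices and arrival rates are used to decouple customer classes as in [1]. Our main lower bound is inspired by memory fragmentation [16], and it uses the second-moment proof of the Johnson bound for codes. Aouad, Levi and Segev [2] apply divide and conquer to interval preference lists, and Gamzu and Segev [9] save a $\log\log$ factor by splitting trees into many pieces. Section 5 builds on both, with an additional argument that bounds interference between levels. Our result on one opening combines sampling with alterations [5] and a known route through storage allocation [4, 10].

Section 2 sets up the model. Section 3 gives the algorithm, and Section 4 gives the matching lower bound. Sections 5 and 6 treat closing schedules and lines. Section 7 concludes.

## 2 Schedules under the Tree Choice Model

The products are $N=\{1,\dots,n\}$, with revenues $r_i>0$. A customer who is offered $S$ buys $i$ with probability $\Pr_i(S)$, which is zero for $i\notin S$. The model is *substitutable* if $\Pr_i(S')\ge\Pr_i(S)$ whenever $i\in S'\subseteq S$.

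In the tree model, $N$ is the node set of a rooted tree $T$, and $T_i$ is the subtree rooted at $i$. A *linear path* runs upward (toward the root) or downward. Class $g\in\mathcal G$ arrives with probability $\lambda_g$ and buys the first offered product on a linear path $\sigma_g$. This model is substitutable. We allow arbitrary degrees; making the tree binary with null products, as in [15], at most doubles $n$.

Normalize the horizon to $[0,1)$. Resource $v$ has capacity $c_v>0$, and product $i$ uses $a_{v,i}\in\{0,1\}$ units of it. A sales vector $x\ge0$ is *feasible* if $\sum_i a_{v,i}x_i\le c_v$ for all $v$. The CBLP chooses a distribution $h$ over assortments and has value
$$Z=\max_h\Big\{\sum_i r_ix_i:\ x_i=\mathbb E_{S\sim h}\Pr_i(S),\ x\text{ feasible}\Big\}.$$

A *schedule* is a right-continuous step function $t\mapsto S_t\subseteq N$ on $[0,1)$. Its sales are $y_i=\int_0^1\Pr_i(S_t)\,dt$, and it is feasible if $y$ is. An *opening* of $i$ is a maximal interval of $\{t:i\in S_t\}$. A *closing schedule* offers each $i$ on an interval $[0,t_i)$.

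Let $Z_R$ be the supremum of $\sum_i r_iy_i$ over feasible schedules with at most $R$ openings per product. Define $Z_{\rm cl}$ likewise for closing schedules. Every CBLP sales vector can be written using at most $n+1$ assortments, so
$$Z_{\rm cl}\le Z_1\le Z_2\le\dots\le Z_n=Z.$$
We let $\Gamma(n,R)$ be the supremum of $Z/Z_R$ over tree instances with at most $n$ products and $Z>0$. Logarithms are to base two.

The following lemma lets us ignore capacities while building a schedule.

**Lemma 2.1.** *In a substitutable model, let $x$ be feasible and let a schedule have sales $y$. There is a feasible schedule with revenue at least $\sum_i r_i\min\{x_i,y_i\}$ and no more openings of any product. It is a closing schedule if the original one is.*

*Proof.* Follow the schedule, but withdraw $i$ permanently once its sales reach $x_i$. The resulting sales are at most $x$. A product that is never withdrawn sells at least $y_i$, by substitutability. □

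Schedules also describe the stochastic problem.

**Proposition 2.2.** *Fix a tree instance and $R$. Consider $\tau$ periods with independent arrivals and capacities $\lfloor\tau c_v\rfloor$. The optimal expected revenue of adaptive policies that open each product at most $R$ times on every sample path is $\tau Z_R+o(\tau)$ as $\tau\to\infty$. For policies whose assortment only shrinks, it is $\tau Z_{\rm cl}+o(\tau)$.*

*Proof.* See Appendix A. □

## 3 Main Algorithm

In this section the choice model is any substitutable one. Let $h$ be optimal for the CBLP, with sales $x$. Products with $x_i=0$ will never be offered.

An assortment in which $i$ sells quickly should be held only briefly. On the other hand, short time slots use up the openings of products that sell slowly. We therefore sort pairs of products and assortments by speed, and give each speed its own slot length.

The parameters are $\theta\in(0,1]$ and positive integers $k,A,H$ with $k\ge2$ and $A^k\ge n$. Put $w_i(S)=\Pr_i(S)/x_i$, so that $\mathbb E\,w_i(S)=1$. Call $i$ *fast* if $w_i(\{i\})>A^k$, and *slow* otherwise. For slow $i\in S$, let $j(i,S)$ be the least $j\ge1$ with $w_i(S)\le A^j$. Substitutability gives $j(i,S)\le k$.

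**Algorithm 1.**

1. Divide $[0,1)$ into $k$ equal phases. Divide phase $j$ into $HA^{j-1}$ equal slots.
2. Independently for each slot of phase $j$, draw $S\sim h$. With probability $\theta$, *nominate* all slow $i\in S$ with $j(i,S)=j$.
3. Offer each slow product in the first $R$ slots in which it is nominated.
4. Compress this schedule into $[0,1-n/A^k)$. In the remaining time, offer each fast product alone for time $A^{-k}$.
5. Apply Lemma 2.1 with $x$.

**Theorem 3.1.** *In every substitutable model, Algorithm 1 returns a feasible schedule with at most $R$ openings per product and expected revenue at least*
$$\frac{\theta}{k}\Big(1-\frac{2\theta H}{R}-\frac{A}{2kH}\Big)\Big(1-\frac n{A^k}\Big)Z. \tag{1}$$

*Proof.* Each fast product sells its full $x_i$, so fix a slow product $i$. Since $A^{j(i,S)-1}\le1+w_i(S)$, its expected number of nominations is at most $2\theta H$.

For a slot $s$ with drawn assortment $S$, let $Y_s$ be $w_i(S)$ times the uncompressed slot length if $i$ is nominated, and zero otherwise. These variables are independent and at most $A/(kH)$. Their sum $Y$ satisfies
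$$m:=\mathbb EY=\frac\theta k\le\frac12,\qquad \operatorname{Var}Y\le\frac{mA}{kH}.$$

Let $Y'$ be the sum of $Y_s$ over the slots in which $i$ is offered. A nomination is lost only if at least $R$ nominations precede it. This event is independent of the current slot and has probability at most $2\theta H/R$, by Markov's inequality. Hence $\mathbb EY'\ge m(1-2\theta H/R)$.

We also have $(Y-1)^+\le(Y-m-\frac12)^+\le(Y-m)^2/2$. Therefore
$$\mathbb E\min\{1,Y'\}\ge\mathbb EY'-\mathbb E(Y-1)^+\ge m\Big(1-\frac{2\theta H}R-\frac A{2kH}\Big).$$

The assortment offered in a slot is a subset of the one drawn. After Step 4, the sales of $i$ are thus at least $(1-n/A^k)x_iY'$. Lemma 2.1 completes the proof. □

**Corollary 3.2.** *In every substitutable model, $Z\le64kZ_R$ for each integer $k\ge2$ with $(kR)^k\ge2n$.*

*Proof.* Take $\theta=1/8$, $H=R$ and $A=kR$ in (1). □

For the least such $k$ and $R\le n$, there are at most $(kR)^k=O(kRn)$ slots. Under the tree model, the sampler of [15] draws from $h$, so this version of the algorithm runs in polynomial time.

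## 4 A Matching Lower Bound

We first show how to give each product its own customers and its own sales target. Suppose that each product $i$ has a weight $\omega_i>0$, a duration $\zeta_i>0$, and a random linear path, called its *own path*. This path ends at $i$, and its other nodes have smaller indices. Let $e_i(S)$ be the probability that the own path meets $S$ exactly in $i$.

**Lemma 4.1.** *For every $\delta\in(0,1]$ there is an instance on the given tree, with one resource per product, such that:*

*(a) if $h$ offers each $i$ with probability at most $\zeta_i$, then $Z\ge\sum_i\omega_i\,\mathbb E_{S\sim h}e_i(S)$;*

*(b) every feasible schedule earns at most $\delta+\sum_i\omega_i\min\{2\zeta_i,\int_0^1e_i(S_t)\,dt\}$.*

*Proof.* Put $\delta'=\delta/(1+\sum_i\omega_i)$. Choose geometrically decreasing probabilities $\lambda_i$ that sum to one and satisfy $\sum_{j>i}\lambda_j\le\delta'\lambda_i$. With probability $\lambda_i$, a customer draws the own path of $i$ as her list. Set $r_i=\omega_i/\lambda_i$, and give $i$ a private resource of capacity $2\lambda_i\zeta_i$.

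Only own paths of products $j\ge i$ contain $i$. Hence
$$\lambda_ie_i(S)\le\Pr_i(S)\le\lambda_i(e_i(S)+\delta')\le2\lambda_i.$$
The last bound makes $h$ feasible in (a), and the first bounds its revenue. The middle bound and the capacities give (b). □

We need a large family of sets, few of which can be unrepresentative of any one vector. For $y\in[0,1]^D$, write $\bar y$ for its average and $y(F)$ for its average over $F\subseteq\{1,\dots,D\}$.

**Lemma 4.2.** *Let $k\ge2$, $q\ge7k$ and $R\ge1$ be integers, and let $M=10Rq^{10}$. There are $D\le M$ and sets $F_1,\dots,F_{M^{k-1}}\subseteq\{1,\dots,D\}$, each of size $D/q$, such that for every $y\in[0,1]^D$, at most $2q^3$ indices $a$ satisfy $y(F_a)>\bar y+1/q$.*

*Proof.* See Appendix A. □

Our tree consists of *groups* on levels $1,\dots,k$. A level-$\ell$ group is a vertical path of $n_\ell=M^{k-\ell}$ products, labeled $1,\dots,n_\ell$. There is one group on level 1. For $\ell<k$, the lowest node of each level-$\ell$ group has $D$ child groups on level $\ell+1$. The number of products is
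$$\sum_{\ell=1}^kD^{\ell-1}M^{k-\ell}\le kM^{k-1}.$$
We index them so that descendants come first.

A level-$\ell$ product has weight $D^{1-\ell}$ and duration $1/n_\ell$. On level $k$, its own path is the product alone. On a level $\ell<k$, the product labeled $a$ chooses a uniform child group in $F_a$ and then descends through uniform child groups to level $k$. Its own path runs upward from the product it reaches there.

Thus label $a$ needs the subtrees in $F_a$ to be closed while it sells. Lower groups have too few products, and hence too few openings, to accommodate many different labels.

**Theorem 4.3.** *For integers $k\ge2$, $q\ge7k$ and $R\ge1$, if $n\ge k(10Rq^{10})^{k-1}$, then $\Gamma(n,R)\ge k(1-7k/q)$. This holds even if all lists run upward.*

*Proof.* Apply Lemma 4.1 with $\delta=k/q$.

*The linear program.* Declare the top group live. Each live group offers one uniformly chosen product $a$. Its children outside $F_a$ become live. Nothing is offered in or below its children in $F_a$.

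Every offered product has $e_i(S)=1$, and exactly a fraction $(1-1/q)^{\ell-1}$ of the level-$\ell$ groups are live. Thus
$$Z\ge\sum_{\ell=1}^k(1-1/q)^{\ell-1}\ge k(1-k/q). \tag{2}$$

*The schedule.* Fix a feasible schedule with at most $R$ openings per product. For a group $G$, let $u_G(t)$ be the probability that a uniform descent from $G$ to level $k$, including $G$, contains no product of $S_t$.

Fix $G$ on a level $\ell<k$. Let $y(t)\in[0,1]^D$ list the values $u_{G'}(t)$ of its children. Then $e_a(S_t)=y(t)(F_a)$ if $a$ is the lowest offered product of $G$, and $e_a(S_t)=0$ otherwise. Moreover, $\bar y(t)-u_G(t)$ equals $\bar y(t)$ when $G$ offers something, and zero otherwise.

A descent below $G$ contains at most $2n_\ell/M$ products, each of which changes status at most $2R$ times. In the norm $\|y\|_1=D^{-1}\sum_d|y_d|$, the total variation of $y(\cdot)$ is therefore at most $4Rn_\ell/M$.

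Take $y(0)$ as a reference vector. Whenever $y(t)$ is farther than $1/q^2$ from the current reference, make it the new reference. The number of references is at most
$$1+4Rq^2n_\ell/M\le5Rq^2n_\ell/M.$$
Call a label $a$ *exceptional* if $y^*(F_a)>\bar y^*+1/q$ for some reference $y^*$. By Lemma 4.2, at most $10Rq^5n_\ell/M\le n_\ell/q$ labels are exceptional.

For any other label, and the reference $y^*$ current at time $t$,
$$y(t)(F_a)\le y^*(F_a)+q\|y(t)-y^*\|_1\le\bar y^*+2/q\le\bar y(t)+3/q.$$
Bounding each exceptional label by $2/n_\ell$, we obtain
$$\sum_{a\in G}\min\Big\{\frac2{n_\ell},\int_0^1e_a(S_t)\,dt\Big\}\le\int_0^1\big(\bar y(t)-u_G(t)\big)\,dt+\frac5q. \tag{3}$$
On level $k$, (3) holds with $\bar y=1$.

Let $U_\ell$ be the average of $\int_0^1u_G(t)\,dt$ over the level-$\ell$ groups, and let $U_{k+1}=1$. The weighted sum of (3) over level $\ell$ is at most $U_{\ell+1}-U_\ell+5/q$. These bounds telescope, so Lemma 4.1(b) gives $Z_R\le1+6k/q$. Together with (2), this proves the theorem. □

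We can now state the full tradeoff.

**Theorem 4.4.**

*(a) Uniformly over $n\ge4$ and $R\ge1$,*
$$\Gamma(n,R)=\Theta\Big(1+\frac{\log n}{\log(R\log n)}\Big).$$

*(b) Fix an integer $k\ge2$. If $n\to\infty$ with $n^{1/k}\ll R\ll n^{1/(k-1)}$, then $\Gamma(n,R)\to k$.*

*(c) If $n\to\infty$ with $\log\log n\ll\log R\ll\log n$, then $\Gamma(n,R)=(1+o(1))\log n/\log R$.*

*The same statements hold for the worst case over all substitutable models.*

*Proof.* (a) Let $k=\max\{2,\lceil4\log n/\log(R\log n)\rceil\}$. Since $\log z\le4\sqrt z$, we have $kR\ge\sqrt{R\log n}$. Hence $(kR)^k\ge n^2\ge2n$, and Corollary 3.2 gives the upper bound.

For the lower bound, take
$$k=\Big\lfloor\frac{\log n}{\log\big(10R(14\log n)^{10}\big)}\Big\rfloor,\qquad q=14k.$$
If $k\ge2$, Theorem 4.3 gives $\Gamma\ge k/2$. Otherwise the claimed order is constant, and $\Gamma\ge1$ suffices.

(b) Fix a small $\epsilon>0$. Take $\theta=1$, $H=\lfloor\epsilon R\rfloor$ and $A=\lfloor\epsilon H\rfloor$. Then $n/A^k\to0$, and (1) gives $\limsup\Gamma\le k/(1-3\epsilon)$. For each fixed $q\ge7k$, Theorem 4.3 eventually applies. Let $\epsilon\to0$ and $q\to\infty$.

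(c) For the upper bound, use the same $\theta,H,A$ with $k=1+\lceil\log n/\log A\rceil$. For the lower bound, use $q=\lceil\log n\rceil^2$ and $k=\lfloor\log n/\log(10Rq^{10})\rfloor$. Both values of $k$ are $(1+o(1))\log n/\log R$.

The upper bounds use only substitutability, which proves the last assertion. □

## 5 Product Closing

Algorithm 1 introduces products in the middle of the horizon. We now show that, under the tree model, closing schedules achieve the same order as Algorithm 1 does for $R=1$.

Draw $S$ from an optimal CBLP solution with sales $x$. Write $[u,b]$ for the path from $u$ to $b$. For a linear path $Q$ ending at $b$, put
$$p(Q)=\mathbb P(S\cap Q=\{b\}).$$
Replacing $Q$ by a final segment can only increase $p(Q)$. We say that closing times $t\in[0,1]^N$ *serve* $Q$ if
$$t_b-\max_{j\in Q\setminus\{b\}}t_j\ge p(Q),$$
where an empty maximum is zero.

**Lemma 5.1.** *If every linear path is served by one of $K$ vectors, then $Z\le KZ_{\rm cl}$.*

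*Proof.* Let $Q_{g,b}$ be the prefix of $\sigma_g$ ending at $b$. Then $x_b=\sum_{g:\,b\in\sigma_g}\lambda_gp(Q_{g,b})$. Assign each term to a vector that serves its path, obtaining $x=x^1+\dots+x^K$. The $j$th closing schedule has sales at least $x^j$. Apply Lemma 2.1 to the one whose $x^j$ has the largest revenue. □

The main step concerns upward paths, including single nodes.

**Lemma 5.2.** *For any rooted tree with at most $n$ nodes, any random subset $S$ and any integer $B\ge2$, all upward paths can be served by at most $4\log_Bn+8B^2+4B$ vectors.*

*Proof.* We decompose the tree, define closing times locally, and combine local solutions that do not overlap.

*Decomposition.* A *lower neighbor* of a connected node set $U$ is a node outside $U$ whose parent is in $U$. Starting with $N$, we recursively form *cells*, each with at most one lower neighbor.

Given a cell $U$, select fewer than $B$ nodes whose removal leaves components of size at most $|U|/B$. To do so, repeatedly select a lowest node whose remaining subtree has more than $|U|/B$ nodes, and set that subtree aside. Add the parent of the lower neighbor of $U$, if there is one. Close the selection under lowest common ancestors. The resulting set $X$ has fewer than $2B$ nodes.

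The components of $U\setminus X$ are the *pieces* of $U$, and they are its child cells. Every lower neighbor of a piece lies in $X$. Two of them would have their lowest common ancestor in the piece, so there is at most one.

A cell has at most $\log_Bn$ proper ancestor cells. Assign each upward path to the smallest cell that contains it. The path then meets the set $X$ of that cell.

*Local solutions.* Fix $U$. If a piece $P$ has a lower neighbor $d_P$, its *spine* is the set of ancestors of $d_P$ in $P$. Let $E_P$ be the event that the first node of $S$ at or above $d_P$ lies in $U$ and strictly above $P$. Call $P$ *busy* if it has a lower neighbor and $\mathbb P(E_P)>1/(2B)$. All other pieces are *quiet*.

For $s\in X$, let $\operatorname{Down}(s)$ be the union of the pieces whose top node is a child of $s$. Let $\operatorname{Up}(s)$ be the longest upward path from $s$ in $U$ that avoids quiet pieces. If it stops below the top of $U$, let $P(s)$ be the quiet piece that stops it.

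A *patch* is a set $V\subseteq U$ with nonnegative numbers $(z_b)_{b\in V}$ of total at most one. It defines closing times $t_b=\sum_{j\in V\cap T_b}z_j$ on $V$. These serve every upward path $Q\subseteq V$ whose last node $b$ has $z_b\ge p(Q)$.

We create the following patches. Unspecified values of $z$ are zero.

1. For each $s\in X$, take $V=\operatorname{Down}(s)\cup\operatorname{Up}(s)$, with $z_b=p([s,b])$ on $\operatorname{Up}(s)$.
2. For each quiet $P$ with a lower neighbor, let $V$ consist of its spine and all sets $\operatorname{Down}(s)\cup\operatorname{Up}(s)$ with $P(s)=P$. Set $z_b=p([d_P,b])$ on the spine.
3. Take $V=U$, with $z_b=\sum_Pp([d_P,b])$. The sum is over quiet pieces that have a lower neighbor and lie strictly below $b$.

In the first two types, the $z_b$ are probabilities of disjoint events. In the third, their total is $\sum_P\mathbb P(E_P)\le|X|/(2B)\le1$. So all of these are patches, and there are fewer than $4B$ of them.

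Let $Q$ be assigned to $U$, and let $s$ be its first node in $X$. Its earlier nodes lie in $\operatorname{Down}(s)$. It ends in $\operatorname{Up}(s)$, in $P(s)$, or above $P(s)$. A patch of type 1, 2 or 3, respectively, serves it.

*Overlaps.* Fix a piece $P$ of $U$. Set aside the following patches of $U$, of which there are at most four:

- the type 3 patch;
- the type 2 patch of $P$;
- the type 1 and type 2 patches built from $\operatorname{Down}(s)$, where $s$ is the parent of the top of $P$.

Any other patch of $U$ can meet $P$ only through a set $\operatorname{Up}(s')$. In that case $P$ is busy and the intersection lies in its spine.

Now fix a cell $U'$ with top node $u$. For each proper ancestor cell $U$, let $P$ be the piece of $U$ that contains $U'$. More than four patches of $U$ can meet $U'$ only if $P$ is busy and its spine meets $U'$. The spine then contains $u$, so $E_P$ implies that the first node of $S$ at or above $u$ lies in $U\setminus P$.

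The sets $U\setminus P$ are disjoint for different ancestors. These events are therefore disjoint, and each has probability greater than $1/(2B)$. Hence fewer than $2B$ ancestors have more than four patches meeting $U'$.

In total, at most $4\log_Bn+2B\cdot4B+4B$ patches of $U'$ and its ancestors meet $U'$. Cells that are not nested are disjoint. We can therefore color the patches greedily, ancestors first, with this many colors so that patches of one color are disjoint. Each color yields one vector, with zeros outside its patches. □

**Theorem 5.3.** *Every tree instance with $n\ge4$ products satisfies $Z\le O(\log n/\log\log n)\,Z_{\rm cl}$.*

*Proof.* Take $B=\lceil(\log n)^{1/3}\rceil$. Lemma 5.2 serves the upward paths with $K_0=O(\log n/\log\log n)$ vectors.

For downward paths, put $\rho(i)=\lfloor\log|T_i|\rfloor$. A node has at most one child with the same value of $\rho$. The maximal connected sets of constant $\rho$ are therefore disjoint vertical paths. Root each at its bottom and apply Lemma 5.2 to it. Combining the results, $K_0$ vectors serve every downward path on which $\rho$ is constant.

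For each binary digit $j$ of $\rho$, we define one more vector $t^j$. Let $s_j(b)$ be the highest ancestor of $b$, possibly $b$ itself, with the same value of $\lfloor\rho/2^j\rfloor$. Set $t^j_b=0$ if this value is odd. Otherwise set
$$t^j_b=\mathbb P\big(S\cap[s_j(b),b]\ne\emptyset\big).$$

Let $Q=[u,b]$ be downward with $\rho(u)>\rho(b)$, and let $j$ be the highest digit in which these numbers differ. Along $Q$, the value $\lfloor\rho/2^j\rfloor$ is odd before $s_j(b)$, and is constant and even from there on. Thus $t^j$ is nondecreasing along $Q$, and its last increment is $p([s_j(b),b])\ge p(Q)$.

We have used at most $2K_0+1+\log\log n$ vectors. Apply Lemma 5.1. □

The construction needs only the numbers $p(Q)$, and the reduced linear program of [15] supplies them. Its variables $\alpha_{i,j}$ and $\beta_{i,j}$ are the probabilities that $j$ is the closest offered proper ancestor of $i$ and that $i$ is, respectively is not, offered. The value $j=0$ means that no proper ancestor is offered.

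For an upward path with $u\ne b$, we have $p([u,b])=\beta_{u,b}$. For a downward path or a single node, $p([u,b])$ is the sum of $\alpha_{b,j}$ over $j=0$ and the proper ancestors $j$ of $u$. The schedule is therefore found with polynomially many arithmetic operations.

## 6 Products on a Line

Suppose now that $T$ is a path. Closing schedules are then no better in the worst case, but the freedom to open late becomes valuable.

**Theorem 6.1.** *For every integer $L\ge2$ there is a line instance with $n=L^{2L+1}$ products, all of whose lists run in one direction, such that $Z\ge(L/4)Z_{\rm cl}$.*

*Proof.* Let $M=L^2$. The products are pairs $(s,\ell)$, with position $s\in\{1,\dots,M^L\}$ and level $\ell\in\{1,\dots,L\}$. Order them by increasing position, and within a position by decreasing level.

Partition the positions into consecutive *$\ell$-blocks* of size $M^\ell$. The own path of $(s,\ell)$ starts at the first product of its $\ell$-block. Its duration is $\zeta=1/(LM^\ell)$ and its weight is $1/\zeta$. Apply Lemma 4.1 with $\delta=1$.

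Choose $\ell$ uniformly, and offer one uniform level-$\ell$ product in each $\ell$-block. Each product $i$ is offered with probability $\zeta_i$, and then has $e_i(S)=1$. Hence $Z\ge LM^L$.

For a feasible closing schedule, put $m_i=\int_0^1e_i(S_t)\,dt$. This is the positive part of the amount by which $t_i$ exceeds all earlier closing times on the own path of $i$. The revenue is at most $1+\sum_i\min\{2,m_i/\zeta_i\}$.

At each position, the highest-level product with $m_i>0$ contributes at most 2. Any other product $i=(s,\ell)$ with $m_i>0$ is preceded on its own path by some $i'=(s,\ell')$ with $\ell'>\ell$ and $m_{i'}>0$. The time $t_{i'}$ exceeds all earlier closing times in its $\ell'$-block. It follows that $t_i$ exceeds all earlier closing times in its $(\ell+1)$-block by at least $m_i$.

These values $m_i$ therefore sum to at most one in each $(\ell+1)$-block. Their contribution on level $\ell$ is at most $M^{L-\ell-1}\cdot LM^\ell$. Summing,
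$$Z_{\rm cl}\le1+2M^L+L^2M^{L-1}\le4M^L.\qquad\square$$

For the positive result we use Gergov's storage allocation theorem [10]. Suppose that finitely many intervals have positive sizes, and that the sizes of the intervals containing any one point total at most $\Lambda$. Then each interval can be assigned a window in $[0,3\Lambda)$, of length equal to its size, so that intersecting intervals receive disjoint windows.

**Theorem 6.2.** *Every line instance satisfies $Z\le144Z_1$.*

*Proof.* Draw $S$ from an optimal CBLP solution. Customers moving in one of the two directions provide at least $Z/2$. Number the products in that direction, and let $x$ be the sales to these customers. This vector is feasible.

For $0\le j<b$, let $\alpha_{b,j}$ be the probability that $b\in S$ and that $j$ is the last offered product before $b$, with $j=0$ if there is none. Let $\mu_{b,j}$ be the rate at which these customers then buy $b$. Thus $x_b=\sum_j\alpha_{b,j}\mu_{b,j}$.

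To each pair with $\alpha_{b,j}\mu_{b,j}>0$, attach the interval $\{j+1,\dots,b\}$, the size $\zeta_{b,j}=\min\{1,x_b/\mu_{b,j}\}$, and the number $\pi_{b,j}=\alpha_{b,j}/\zeta_{b,j}$. Then
$$\sum_j\pi_{b,j}\le\sum_j\alpha_{b,j}\Big(1+\frac{\mu_{b,j}}{x_b}\Big)\le2.$$
The values $\pi\zeta=\alpha$ of the intervals containing a given point total at most one, because they are probabilities of disjoint events.

Sample each pair independently with probability $\pi_{b,j}/6$. Keep a sampled pair if both of the following hold:

- no other pair with the same $b$ is sampled;
- the other sampled intervals containing its left endpoint have total size at most one.

By Markov's inequality, a sampled pair is kept with probability at least $1-\frac13-\frac16=\frac12$.

The kept intervals through any point have total size at most 2, since they all contain the largest of their left endpoints. Assign them windows in $[0,6)$ and rescale to $[0,1)$. Offer $b$ during the window of its kept pair $(b,j)$, if it has one.

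No product strictly between $j$ and $b$ is offered during this window. Hence $b$ sells at least $\mu_{b,j}\zeta_{b,j}/6$, a quantity that is at most $x_b$. The sales $y$ of the schedule therefore satisfy
$$\mathbb E\min\{x_b,y_b\}\ge\sum_j\frac{\pi_{b,j}}{12}\cdot\frac{\mu_{b,j}\zeta_{b,j}}6=\frac{x_b}{72}.$$
Lemma 2.1 gives $Z_1\ge Z/144$. □

## 7 Conclusion

The tree model has a compact linear program, but guaranteeing a constant share of its value requires polynomially many openings per product. We determined the order of the worst-case loss for every number of openings, and its exact limit between consecutive roots of $n$. We also showed that closing schedules lose $\Theta(\log n/\log\log n)$ in the worst case, on trees and on lines alike, while a single opening loses only a constant on lines.

Several questions remain. We do not know the shape of the transition at $R=\Theta(n^{1/k})$, or the worst-case loss when prices are polynomially bounded. The lower bound of Section 4 uses upward lists, and it is open whether one opening gives a constant factor on trees whose lists all run downward.

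## A Proofs

**Proof of Proposition 2.2.** Take a feasible schedule and $\epsilon>0$. Follow the schedule over the first $\lfloor(1-\epsilon)\tau\rfloor$ periods, stopping all sales if a resource runs out. By the law of large numbers, the probability of stopping tends to zero. The revenue divided by $\tau$ tends to $1-\epsilon$ times that of the schedule. This gives the lower bound.

For the upper bound, consider the absolute difference between the number of class-$g$ arrivals in an interval of periods and its mean. Let $\tau\Delta$ be the maximum over classes and intervals. The strong law and bounded convergence give $\mathbb E\Delta\to0$.

On each sample path, a policy defines a schedule with at most $R$ openings per product, and so with at most $2nR+1$ constant stretches. Let $y$ be its fluid sales, and let $x$ be the realized sales divided by $\tau$. Then $x$ is feasible and
$$y_i\ge x_i-(2nR+1)|\mathcal G|\Delta.$$
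Lemma 2.1 gives $\sum_ir_ix_i\le Z_R+(2nR+1)|\mathcal G|\Delta\sum_ir_i$. Take expectations.

Both arguments preserve the property that the assortment only shrinks. □

**Proof of Lemma 4.2.** Let $W=\lceil4q^7\ln M\rceil$ and $D=qW$. Since $q\ge14$,
$$\frac M{\ln M}\ge\frac{10q^{10}}{\ln(10q^{10})}\ge5q^8,$$
so $D\le5q^8\ln M\le M$.

Draw $M^{k-1}$ independent uniform functions from $\{1,\dots,W\}$ to $\{1,\dots,q\}$. By Hoeffding's inequality [11], two of them agree on more than a fraction $1/q+1/(2q^3)$ of the arguments with probability at most $\exp(-W/(2q^6))\le M^{-2q}$. By a union bound, there is a choice in which no pair does. Let the sets $F_a$ be the graphs of these functions.

Use the inner product $\langle f,f'\rangle=D^{-1}\sum_df_df'_d$, and put $f_a=q\mathbf 1_{F_a}-1$. For $a\ne a'$,
$$\langle y,f_a\rangle=y(F_a)-\bar y,\qquad\langle f_a,f_a\rangle\le q,\qquad\langle f_a,f_{a'}\rangle\le\frac1{2q^2}.$$
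Suppose that $m$ indices satisfy $\langle y,f_a\rangle>1/q$, and let $f$ be the sum of their vectors $f_a$. Since $\langle y,y\rangle\le1$, the Cauchy–Schwarz inequality gives
$$\frac{m^2}{q^2}\le\langle f,f\rangle\le mq+\frac{m^2}{2q^2}.$$
Hence $m\le2q^3$. □
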